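# An Axiomatic Classification of the Capacities of Finite Channels

Claude

*Autonomous unpublished manuscript*

## Abstract

Krob and Scholl proposed to describe a family of probability measures by the number of orthogonal distributions it is worth, with the Shannon capacity as the logarithm of this number. We determine all real functions on finite channels that obey three rules: they do not increase under restriction and garbling, they are additive on products, and one additional observed bit is worth at most one noiseless bit. No continuity is assumed. Up to a nonnegative factor, these functions are exactly the averages of the quantities $C_\mu(W)=\max_p\int I_\alpha(p,W)\,\mu(d\alpha)$, where $I_\alpha$ is the Augustin information and $\mu$ is any probability measure on $[0,\infty]$. The averaging measure is unique, and Shannon's sum rule holds exactly for the $C_\mu$ themselves.

Within this class, normalized on the noiseless bit, the Shannon capacity is fixed by its values on two erasure channels, and the cutoff rate is the only member determined by pairwise comparisons. We also show that if a divergence satisfies the data processing inequality, and its minimax radius is finite and additive on finite channels, then this radius is a multiple of a Rényi capacity.

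**Keywords:** Augustin Information, Axiomatic Characterization, Cutoff Rate, Rényi Capacity, Shannon Capacity, Statistical Experiments

## 1 Introduction

Let $W=(W_x)_{x\in X}$ be a finite family of probability measures on a finite set $Y$. It can be read as a statistical experiment or as a channel. Krob and Scholl [13] wanted a number that describes such a family as a whole, is independent of the parametrization, and does not rest on pairwise distances such as the Hellinger metric. They chose the Shannon capacity $C$ and regarded the family as worth $e^{C}$ orthogonal distributions. They also used the description of $C$ as a minimax Kullback–Leibler radius.

This programme raises three questions. Which numbers can serve the purpose? What distinguishes Shannon's among them? How far could pairwise comparison have gone? We answer all three under the following rules.

Write $V\le W$ if $V_{x'}=TW_{e(x')}$ for a map $e$ between the input sets and a Markov kernel $T$ between the output sets. The product $W\otimes V$ uses both channels independently. The sum $W\oplus V$ is the union of the two families on disjoint output sets. Let $N_k$ be the noiseless channel with $k$ letters. A *$k$-extension* of $W$ is a family $(W'_x)_{x\in X}$ on $Y\times\{1,\dots,k\}$ with $Y$-marginals $W_x$. Logarithms are natural.

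We call a real function $F$ on finite channels a **capacity** if $F(N_2)=\log 2$ and

- **(M)** $F(V)\le F(W)$ whenever $V\le W$,
- **(P)** $F(W\otimes V)=F(W)+F(V)$,
- **(B)** $F(W')\le F(W\otimes N_2)$ for every 2-extension $W'$ of $W$.

The Shannon capacity has these properties. It also obeys the sum rule

- **(S)** $e^{F(W\oplus V)}=e^{F(W)}+e^{F(V)}$,

which one expects of a count of orthogonal distributions.

Our main result, Theorem 7, lists all capacities. Those obeying (S) correspond one to one to the probability measures on the set $[0,\infty]$ of Rényi orders. Every other capacity is an average of these in exactly one way. Section 4 then identifies the Shannon capacity, the capacities determined by subfamilies of a given size, and the additive radii. Section 5 treats two classes of infinite families.

Rule (B) excludes what is called locking in [7], and it cannot be omitted. Every point of Zuiddam's asymptotic spectrum of graphs [22], for instance the Lovász number, can be applied to the confusability graph of a channel. Its logarithm then satisfies (M), (P) and (S). It violates (B) on the three-letter channel whose output is uniform on the two letters not sent: the value there is 0, although one further bit reveals the input.

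The closest earlier classifications concern other objects. Mu, Pomatto, Strack and Tamuz [14] showed that additive divergences between two distributions with bounded likelihood ratios are mixtures of Rényi divergences. For a fixed number of labelled distributions see [10] and [2]. Rubboli, Haapasalo and Tomamichel [16] classified conditional entropies, where a joint distribution is given. In our problem neither the number of distributions nor a prior is fixed.

We take from these papers, and from Strassen [21], the plan of proving a large-sample comparison theorem and then applying a representation theorem. The main new step is Lemma 4. It shows that (B), together with a large noiseless channel that is borrowed and returned, makes $F$ monotone under a wide class of list codes. Rényi capacities go back to [20], [1] and [4]. They have been used as obstructions to channel simulation in [11] and [19].

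## 2 The Capacities of Finite Experiments

For a random variable $\xi$ with finitely many values put
$$\mathsf M_\lambda(\xi)=\tfrac1\lambda\log \mathbb E\,e^{\lambda\xi}.$$
For $\lambda=-\infty,0,\infty$ this means the minimum, the mean and the maximum. The Rényi divergence of order $\alpha\in[0,\infty]$ is $D_\alpha(P\|Q)=\mathsf M_{\alpha-1}(\log(P/Q))$, computed under $P$.

We use the following standard facts [9]. $D_\alpha$ is nonnegative, nondecreasing in $\alpha$, additive on products and convex in $Q$. It does not increase when a kernel is applied to both arguments. For $\alpha>0$ it vanishes only if $P=Q$, and on Polish spaces it is weakly lower semicontinuous. For fixed $P$ it is jointly continuous in $(\alpha,Q)$ where $Q$ has full support.

Throughout, $U$ denotes a uniform distribution and
$$\rho=1-1/\alpha\in[-\infty,1].$$
Let $\mathcal M$ be the set of probability measures on $[0,\infty]$. It is compact and metrizable in the weak topology. For a prior $p$ on $X$ and $\mu\in\mathcal M$ define
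$$I_\alpha(p,W)=\inf_Q\sum_x p(x)D_\alpha(W_x\|Q),\qquad C_\mu(W)=\max_p\int I_\alpha(p,W)\,\mu(d\alpha).$$
The first quantity is the Augustin information. For a point mass we obtain the Rényi capacity $C_\alpha$. In particular $C_1$ is the Shannon capacity, $C_{1/2}$ is the cutoff rate, and $C_\infty(W)=\log\sum_y\max_xW_x(y)$.

Let $p\circ W$ be the joint law of input and output. Let $\mathcal J(p,W)$ be the set of laws $S$ on $\{(x,y):W_x(y)>0\}$ with first marginal $p$. For such $S$ let $I(S)$ be its mutual information and $K(S)=D_1(S\|p\circ W)$. Both are uniformly continuous in $S$, also when $p$ varies.

On $\mathcal J(p,W)$ the functions $I$, $K$ and $K-I$ are convex, the last being a linear function minus the output entropy. Hence $K-\rho I$ is convex there for all real $\rho\le1$. The first two parts of the next proposition are essentially known [4], [15].

**Proposition 1:** *Let $W$ be a finite channel.*

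1. *$I_\alpha(p,W)$ is concave in $p$ and jointly continuous in $(\alpha,p)$. Hence $C_\mu(W)$ is continuous in $\mu$.*
2. *For $\alpha>0$ we have $\rho\, I_\alpha(p,W)=\max_{S\in\mathcal J(p,W)}[\rho I(S)-K(S)]$.*
3. *$C_\mu(W)=\inf\max_x\int D_\alpha(W_x\|Q_\alpha)\,\mu(d\alpha)$. The infimum is over measurable maps $\alpha\mapsto Q_\alpha$ with finitely many values, all of full support.*

**Proof:** 1. An infimum of linear functions is concave. Replacing $Q$ by $(1-\varepsilon)Q+\varepsilon U$ raises $D_\alpha$ by at most $-\log(1-\varepsilon)$. So $I_\alpha(p,W)$ is the uniform limit of the minima over the compact sets $\{Q\ge\varepsilon U\}$, and these minima are continuous.

2. For $\rho\in(-\infty,1)$ and $Q$ of full support, the Gibbs variational principle applied to each $x$ gives
$$\rho\sum_xp(x)D_\alpha(W_x\|Q)=\max_S\,[\rho D_1(S\|p\otimes Q)-K(S)].$$
Also $\inf_QD_1(S\|p\otimes Q)=I(S)$. For $\rho\le0$ take the supremum over $Q$. For $0<\rho<1$ take the infimum and use the minimax theorem, the bracket being concave in $S$ and convex in $Q$. The case $\rho=1$ follows by continuity.

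3. These maps form a convex set. By the minimax theorem the right side equals
$$\max_p\,\inf\int\sum_xp(x)D_\alpha(W_x\|Q_\alpha)\,d\mu .$$
For fixed $p$, continuity and the compactness of $[0,\infty]$ provide such a map that is $\varepsilon$-optimal at every $\alpha$. ∎

**Proposition 2:** *Every $C_\mu$ is a capacity and obeys (S).*

**Proof:** Data processing gives (M), and $C_\mu(N_1)=0$.

For $Q=uQ_1\oplus(1-u)Q_2$ we have $D_\alpha(W_x\|Q)=D_\alpha(W_x\|Q_1)-\log u$. With $h$ the binary entropy, it follows that
$$I_\alpha\big(tp\oplus(1-t)p',W\oplus V\big)=h(t)+tI_\alpha(p,W)+(1-t)I_\alpha(p',V).$$
Integrating and maximizing gives (S), and hence $C_\mu(N_2)=\log2$.

In (P), the inequality $\le$ follows from Proposition 1.3 with product centres. For $\ge$ it suffices to show
$$I_\alpha(p\otimes p',W\otimes V)\ge I_\alpha(p,W)+I_\alpha(p',V).$$
We use Proposition 1.2. For $\rho>0$ take the product of the two maximizers. For finite $\rho<0$ let $S\in\mathcal J(p\otimes p',W\otimes V)$ have marginals $S_1,S_2$ on the two channels. Then $I(S)\ge I(S_1)+I(S_2)$ because the inputs are independent, and $K(S)\ge K(S_1)+K(S_2)$ by subadditivity of conditional entropy. The orders 0 and 1 follow by continuity.

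For (B), fix $x$. The kernel that flips the second coordinate with probability $W'_x(2\mid y)$ maps the pair $(W_x\otimes\delta_1,\,Q\otimes U)$ to $(W'_x,\,Q\otimes U)$. Hence $D_\alpha(W'_x\|Q\otimes U)\le D_\alpha(W_x\|Q)+\log2$. ∎

Next we need test channels. A *linear channel* has a finite abelian group as input set. A state $s$ is drawn from a law $\pi$ independently of the input, and the output is $(s,x+H_s)$ for given subgroups $H_s$. Let $\ell_s$ be the logarithm of the index of $H_s$. Examples are $N_k$ and the binary erasure channel $E_t$, which delivers its input with probability $t$.

**Proposition 3:**

1. *For a linear channel, $C_\alpha=\mathsf M_\rho(\ell)$ and $C_\mu=\int C_\alpha\,d\mu$.*
2. *The functions $\alpha\mapsto C_\alpha(E_t)$, $0\le t\le1$, span a dense subspace of the continuous functions on $[0,\infty]$.*

**Proof:** 1. By translation symmetry and concavity, the uniform prior is optimal for all orders at once. By convexity, $Q$ may be taken to spread a mass $q_s$ evenly over the cosets of $H_s$. For $\alpha>0$ direct substitution gives
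$$D_\alpha(W_x\|Q)=\mathsf M_\rho(\ell)+D_\alpha(\tilde\pi\|q),\qquad\tilde\pi_s\propto\pi_se^{\rho\ell_s}.\tag{1}$$
The order 0 follows by continuity.

2. The map $\alpha\mapsto z=2^\rho-1$ is a homeomorphism onto $[-1,1]$. The function $g=z/\rho$ extends continuously to $[0,\infty]$ and vanishes only at $\alpha=0$. For $t<1$,
$$C_\alpha(E_t)=\tfrac1\rho\log(1+tz)=g\sum_{j\ge1}(-z)^{j-1}t^j/j .$$
If a signed measure $\nu$ annihilates these functions, then $g\nu$ annihilates all polynomials in $z$. So $\nu$ is concentrated at $\alpha=0$. Since $C_\alpha(E_1)=\log2$, it is zero. ∎

## 3 Determining All Capacities

Let $F$ be a capacity. Comparing $N_k^{\otimes n}$ with powers of $N_2$ gives $F(N_k)=\log k$. If $W'$ is a $k$-extension of $W$, then $W'^{\otimes n}$ arises, up to relabelling, from $W^{\otimes n}$ by $\lceil n\log_2k\rceil$ successive 2-extensions. Letting $n\to\infty$ we get
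$$F(W')\le F(W)+\log k.\tag{2}$$

We first strengthen (2), so that only the average number of candidates has to be paid for. Resolving a list by a final message is an idea from zero-error coding [17], [8]. From now on $V$ has input set $X'$ and output set $Y'$.

**Lemma 4:** *Let $J$ be a finite set and $e:X'\times J\to X$ a map. Suppose that random sets $\mathcal L(j,y)\subseteq Y'$ are given on one probability space, together with random elements $z(x',j,y)\in\mathcal L(j,y)$ for all triples with $W_{e(x',j)}(y)>0$. Assume:*

1. *for all $x'$ and $j$, if $y$ is drawn independently from $W_{e(x',j)}$, then $z(x',j,y)$ has law $V_{x'}$;*
2. *$\frac1{|J|}\sum_j\mathbb E|\mathcal L(j,y)|\le m$ for every $y$.*

*Then $F(V)\le F(W)+\log m$ for every capacity $F$.*

**Proof:** The random objects take finitely many joint values. We realize them as step functions of a uniform point $u\in\mathbb R/\mathbb Z$. Fix an integer $b$. Let $\omega$ record the steps containing the points $u+t/b$, $t\in\mathbb Z_b$. The list
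$$\Lambda(y,\omega)=\{(j,t,z):z\in\mathcal L(j,y;\,u+t/b)\}$$
has at most $b|J|m+c$ elements, with $c$ independent of $b$, $y$ and $\omega$. Indeed, an arc of length $a$ contains at most $ba+1$ of these points.

Let $W_1$ have inputs $(x',j,t)$ and output $(y,\omega)$, where $y$ has law $W_{e(x',j)}$ and $\omega$ is independent of $y$. Then $W_1\le W$. Extend $W_1$ by appending the position of the triple $\big(j,t,z(x',j,y;\,u+t/b)\big)$ in $\Lambda(y,\omega)$.

This triple can be read off from the extended output, and its last entry has law $V_{x'}$. So $V\otimes N_{b|J|}$ lies below the extension. By (M), (P) and (2),
$$F(V)+\log(b|J|)\le F(W)+\log(b|J|m+c).$$
Now let $b\to\infty$. ∎

To construct such lists we use the method of types [5, Chapter 2]. Write $\mathrm{poly}(n)$ for polynomial bounds that depend only on the alphabets. The facts needed are these.

- There are at most $\mathrm{poly}(n)$ joint types of length $n$.
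- A type class has $e^{nH}$ elements up to a factor $\mathrm{poly}(n)$, where $H$ is the entropy. The same holds for conditional type classes and conditional entropy.
- Let $x$ have type $p$, and let $S\in\mathcal J(p,W)$ be a joint type. The words $y$ having joint type $S$ with $x$ are equally likely under $W_x^{\otimes n}$. Their total probability is $e^{-nK(S)}$ up to a factor $\mathrm{poly}(n)$.

If $p$ is a type, each $S\in\mathcal J(p,W)$ can be rounded to a joint type in $\mathcal J(p,W)$, with an error of at most $1/n$ in each entry. For two words with joint type $S$ we put $L(x,y)=nI(S)$.

**Lemma 5:** *Let $\delta>0$. The following holds for all $n$ beyond a bound depending only on $W$, $V$ and $\delta$. Let $x\in X^n$ and $x'\in X'^n$ have types $p$ and $p'$ with*
$$I_\alpha(p,W)+\delta\ge I_\alpha(p',V)\quad\text{for all }\alpha.\tag{3}$$
*Let $y\sim W_x^{\otimes n}$ and $z\sim V_{x'}^{\otimes n}$, and let $\xi$ be a standard exponential variable independent of $y$. Then $L(x,y)+3\delta n+\xi$ is stochastically at least $L(x',z)$.*

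**Proof:** We first derive two consequences of (3).

(a) *For each $S\in\mathcal J(p,W)$ there is $S'\in\mathcal J(p',V)$ with $I(S')\le I(S)+\delta$ and $K(S')\le K(S)$.*

For real $\rho\le0$, Proposition 1.2 and (3) give
$$\min_{S'}\big[K(S')+\rho\,(I(S)+\delta-I(S'))\big]\le K(S).$$
The bracket is convex in $S'$ and affine in $\rho$. Exchanging the minimum with the supremum over $\rho\le0$ proves (a).

(b) *For each $S'\in\mathcal J(p',V)$ there is $S\in\mathcal J(p,W)$ with $K(S)+(I(S')-\delta-I(S))_+\le K(S')$.*

For $0\le\rho\le1$ we obtain in the same way
$$\min_S\big[K(S)+\rho\,(I(S')-\delta-I(S))\big]\le K(S'),$$
and again we exchange minimum and maximum.

Next we gain a margin that absorbs polynomial factors. Put $R_0=I(p'\circ V)$. By compactness there is $c>0$, independent of $p'$, such that $K(S')\ge c$ whenever $|I(S')-R_0|\ge\delta$. By uniform continuity there is $\theta\in(0,1)$, also independent of $p'$, such that passing from $S'$ to $S''=(1-\theta)S'+\theta\,p'\circ V$ changes $I$ by at most $\delta/2$. Since $K(S'')\le(1-\theta)K(S')$, we have
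$$|I(S')-R_0|\ge\delta\ \Longrightarrow\ K(S'')\le K(S')-\theta c.\tag{4}$$

Write $L=L(x,y)$ and $L'=L(x',z)$. We show that
$$\mathbb P(L+3\delta n+\xi\ge nR)\ge\mathbb P(L'\ge nR)\quad\text{for all real }R.$$
The terms $o(1)$ below are uniform in $R$, $p$ and $p'$.

*Case $R\le R_0+\delta$.* If the event $\{L+3\delta n<nR\}$ is null, there is nothing to prove. Otherwise its probability is at most $\mathrm{poly}(n)e^{-nK(S)}$ for some $S$ with $I(S)<R-3\delta$. The law $S'$ from (a) has $I(S')<R-2\delta\le R_0-\delta$. By (4), $K(S'')\le K(S)-\theta c$, and $I(S'')<R-\delta$. Rounding $S''$ gives
$$\mathbb P(L'<nR)\ge e^{-n(K(S)-\theta c+o(1))}\ge\mathbb P(L+3\delta n<nR).$$

*Case $R>R_0+\delta$.* If the event $\{L'\ge nR\}$ is not null, its probability is at most $\mathrm{poly}(n)e^{-nK(S')}$ for some $S'$ with $I(S')\ge R$. Apply (4), and then apply (b) to $S''$. This gives an $S$ with
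$$K(S)+(R-3\delta-I(S))_+\le K(S')-\theta c.$$
Round $S$ and use $\mathbb P(\xi\ge a)=e^{-a_+}$. We get
$$\mathbb P(L+3\delta n+\xi\ge nR)\ge e^{-n(K(S')-\theta c+o(1))}\ge\mathbb P(L'\ge nR).\qquad∎$$

The next proof turns this domination into lists. Simulation by types and by rejection sampling are familiar from [3], [6] and [12].

**Theorem 6:** *Let $W$ and $V$ be finite channels with $C_\mu(W)\ge C_\mu(V)$ for all $\mu\in\mathcal M$. Then $F(W)\ge F(V)$ for every capacity $F$.*

**Proof:** *Choice of inputs.* For each prior $p'$ the minimax theorem gives
$$\max_p\min_{\mu\in\mathcal M}\int\big(I_\alpha(p,W)-I_\alpha(p',V)\big)d\mu=\min_{\mu\in\mathcal M}\Big(C_\mu(W)-\int I_\alpha(p',V)\,d\mu\Big)\ge0 .$$
So a single prior $p$ is at least as good as $p'$ at every order.

Fix $\delta>0$ and a large $n$. By Proposition 1.1 we can assign to each type $p'$ a type $p$ satisfying (3). Let $J$ be the Cartesian product, over all types $p'$, of the type classes assigned to them. Let $e(x',j)$ be the component of $j$ indexed by the type of $x'$.

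*A kernel with bounded density.* Let $x=e(x',j)$, and let $\sigma$ be the joint type of $(x',z)$ for $z\sim V^{\otimes n}_{x'}$. By Lemma 5 we can couple $\sigma$ with $(y,\xi)$ so that
$$nI(\sigma)\le L(x,y)+3\delta n+\xi .$$
As $\xi$ is independent of $y$, each value of $\sigma$ has conditional probability at most $e^{L(x,y)+3\delta n-nI(\sigma)}$ given $y$.

Now draw $z$ uniformly among the words having joint type $\sigma$ with $x'$. Then $z$ has law $V_{x'}^{\otimes n}$. Call its conditional law $T(\cdot\mid x',x,y)$. The number of words to choose from is at least $e^{n(H-I(\sigma))}/\mathrm{poly}(n)$, where $H$ is the entropy of the type of $z$.

Let $Q$ be the law on $Y'^n$ that picks a type uniformly and then a word of that type uniformly. Then $Q(z)\ge e^{-nH}/\mathrm{poly}(n)$. Therefore
$$T(z\mid x',x,y)\le A(x,y)\,Q(z),\qquad A(x,y)=\mathrm{poly}(n)\,e^{L(x,y)+3\delta n}\ge1 .$$

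*The lists.* Let $Z_1,Z_2,\dots\sim Q$, and let $v_1,v_2,\dots$ be uniform on $[0,1]$, all independent. If $W^{\otimes n}_x(y)>0$ for $x=e(x',j)$, let $z(x',j,y)$ be the first $Z_i$ with
$$v_i\,A(x,y)\,Q(Z_i)\le T(Z_i\mid x',x,y).$$
It has law $T(\cdot\mid x',x,y)$, and its index is geometric with mean $A(x,y)$. Let $\mathcal L(j,y)$ be the set of these words as $x'$ varies. Condition 1 of Lemma 4 then holds for $W^{\otimes n}$ and $V^{\otimes n}$.

The maximum of $N$ geometric variables with mean $A\ge1$, however dependent, has expectation at most
$$\sum_{i\ge0}\min(1,Ne^{-i/A})\le A(2+\log N).$$
All words $x'$ of one type share the same $x$. They thus contribute at most $A(x,y)(2+n\log|X'|)$ to $\mathbb E|\mathcal L(j,y)|$.

For uniform $j$ this $x$ is uniform on its type class. Given $y$, the words having joint type $S$ with $y$ form a fraction at most $\mathrm{poly}(n)e^{-nI(S)}$ of that class. So the average of $e^{L(x,y)}$ is at most $\mathrm{poly}(n)$. Summing over the types of $x'$, condition 2 holds with $m=\mathrm{poly}(n)e^{3\delta n}$.

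Lemma 4 gives $nF(V)\le nF(W)+3\delta n+O(\log n)$. Let $n\to\infty$ and then $\delta\to0$. ∎

**Theorem 7:** *A real function $F$ on finite channels is a capacity if and only if*
$$F(W)=\int_{\mathcal M}C_\mu(W)\,\Pi(d\mu)$$
*for a probability measure $\Pi$ on $\mathcal M$. This measure is unique. A capacity obeys (S) if and only if it equals $C_\mu$ for some $\mu\in\mathcal M$, and $\mu$ is then unique.*

**Proof:** Both "if" statements follow from Proposition 2. Let $F$ be a capacity. Write $\hat W$ for the continuous function $\mu\mapsto C_\mu(W)$. By (P), the functions $(\hat W-\hat V)/k$ with $k\in\mathbb N$ form a vector space $\mathcal G$ over $\mathbb Q$.

By Theorem 6,
$$\varphi\big((\hat W-\hat V)/k\big)=\big(F(W)-F(V)\big)/k$$
is a well-defined, positive, $\mathbb Q$-linear functional on $\mathcal G$. It fixes the constant $\log2$, so $|\varphi(g)|\le\|g\|_\infty$. Hence it extends to a positive real-linear functional on the closure $\overline{\mathcal G}$.

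This closure contains the constants, and it separates the points of $\mathcal M$ by Proposition 3. The sum rule for $C_\mu$ gives, uniformly in $\mu$,
$$\tfrac1n\,C_\mu(W^{\otimes n}\oplus V^{\otimes n})\longrightarrow\max\big(\hat W(\mu),\hat V(\mu)\big).\tag{5}$$
Since $(\hat W-\hat V)_+=\max(\hat W,\hat V)-\hat V$, the space $\overline{\mathcal G}$ is closed under taking positive parts. By the lattice form of the Stone–Weierstrass theorem it contains all continuous functions on $\mathcal M$. The Riesz representation theorem now gives existence and uniqueness of $\Pi$.

If $F$ obeys (S), then (5) has an analogue for $F$. So $\varphi(g_+)=\varphi(g)_+$, first on $\mathcal G$ and then for all continuous $g$. Applied to $\pm(g-\varphi(g))$, this shows that every continuous function is $\Pi$-almost surely constant. Thus $\Pi$ is a point mass. ∎

In particular every capacity lies between $C_0$ and $C_\infty$. The sum rule characterizes the extreme points of the convex set of capacities.

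## 4 Singling Out Particular Capacities

For a capacity $F$ let $\bar\mu=\int\mu\,\Pi(d\mu)$. On linear channels $F=\int C_\alpha\,d\bar\mu$. If $\bar\mu$ is the point mass at $\alpha$, then so is $\Pi$-almost every $\mu$, and $F=C_\alpha$.

**Corollary 8:** *Every capacity satisfies $F(E_{2/3})-F(E_{1/3})\le\frac13\log2$. Equality holds if and only if $F$ is the Shannon capacity.*

**Proof:** Put $\psi(t)=\log\frac{1+2e^t}{2+e^t}$. Then $\psi(0)=0$, and $\psi'(t)=3/(5+4\cosh t)<1/3$ for $t\ne0$. For $\alpha\notin\{0,1\}$ this gives
$$C_\alpha(E_{2/3})-C_\alpha(E_{1/3})=\psi(\rho\log2)/\rho<\tfrac13\log2 .$$
The difference is $0$ at $\alpha=0$ and $\frac13\log2$ at $\alpha=1$. Integrate against $\bar\mu$. ∎

We turn to pairwise comparison. Two families with the same index set are *equivalent* if each is the image of the other under a Markov kernel. Call $F$ *$k$-local* if $F(W)=F(V)$ whenever $W$ and $V$ have the same inputs and their restrictions to every set of at most $k$ inputs are equivalent. Any function of the pairwise Hellinger or Kullback–Leibler distances is 2-local.

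**Theorem 9:** *Let $k\ge2$. A capacity is $k$-local if and only if $\bar\mu$ is concentrated on $\{\frac12,\frac13,\dots,\frac1k\}$. In particular the cutoff rate $C_{1/2}$ is the only 2-local capacity.*

**Proof:** *Sufficiency.* Let $\alpha=1/j$ with $2\le j\le k$. Let $\mathcal S$ be the set of $v\in[0,\infty)^X$ for which some $Q$ satisfies
$$v_x\le\sum_yW_x(y)^\alpha Q(y)^{1-\alpha}\quad\text{for all }x .$$
Then
$$I_\alpha(p,W)=\min_{v\in\mathcal S}\tfrac1{\alpha-1}\sum_xp(x)\log v_x .$$
The set $\mathcal S$ is compact, convex and downward closed in $[0,\infty)^X$. So it is determined by its support function in directions $a\ge0$. By Hölder's inequality this function is
$$\Big(\sum_y\Big(\sum_xa_xW_x(y)^{1/j}\Big)^j\Big)^{1/j}.$$
It depends only on the affinities $\sum_y\prod_{i\le j}W_{x_i}(y)^{1/j}$. These do not decrease under kernels, again by Hölder's inequality, so they agree for equivalent subfamilies. Thus $C_\mu$ is $k$-local whenever $\mu$ is carried by the listed orders, and so are averages of such $C_\mu$.

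*Necessity.* Consider the polynomial
$$f(u)=(u-1)\prod_{d=1}^{k-1}(u-2^{-d})^2$$
of degree $m=2k-1$. Its coefficients sum to zero. Normalize their positive and negative parts to obtain the laws of two random variables $R^+,R^-\in\{0,\dots,m\}$. Then
$$\mathbb E\,u^{R^+}-\mathbb E\,u^{R^-}=c\,f(u),\qquad c>0.\tag{6}$$
Let $W^\pm$ be the linear channel on $\mathbb F_2^m$ whose state is a subspace $H$, chosen uniformly among those of the random codimension $R^\pm$.

Restrict the channel to a set $A$ of at most $k$ inputs. The restriction is equivalent to reporting the partition of $A$ into cosets of $H$, together with the block containing the input. The probability that this partition is at least as coarse as a given one is the probability that $H$ contains a given subspace of some dimension $d\le k-1$. This equals
$$\mathbb E\prod_{i=0}^{d-1}\frac{2^{m-R^\pm}-2^i}{2^m-2^i}.$$
It depends only on the moments of $2^{-R^\pm}$ up to order $k-1$, which agree by (6). These probabilities determine the law of the partition. So the restrictions of $W^+$ and $W^-$ are equivalent, and $F(W^+)=F(W^-)$.

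On the other hand $C_\alpha(W^\pm)=\frac1\rho\log\mathbb E\,2^{\rho R^\pm}$. For $\alpha\notin\{0,1\}$, (6) shows that $C_\alpha(W^+)-C_\alpha(W^-)$ has the sign of $f(2^\rho)/\rho$. This is positive, except that it vanishes at $\rho=-1,\dots,-(k-1)$, which are the listed orders.

At $\alpha=1$ the difference is $cf'(1)\log2>0$. At $\alpha=0$ it is positive because $f(0)<0$, so that $\min R^-=0<\min R^+$. The difference integrates to zero against $\bar\mu$, and the claim follows. ∎

The next theorem concerns the minimax formula in [13, Corollary 5]. Here (B) is not assumed, and neither is any additivity, convexity or continuity of the divergence.

**Theorem 10:** *Let $d(P,Q)\in[0,\infty]$ be defined for all pairs of distributions on finite sets, with $d(TP,TQ)\le d(P,Q)$ for all kernels $T$. Suppose that*
$$r(W)=\inf_Q\max_xd(W_x,Q)$$
*is finite for all finite channels and satisfies (P). Then $r=c\,C_\alpha$ for some $c\ge0$ and $\alpha\in[0,\infty]$.*

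**Proof:** Clearly $r$ satisfies (M). To verify (B), let $\tilde Q$ be any law on $Y\times\{1,2\}$. We may assume that $\tilde Q(Y\times\{1\})\le\frac12$. Choose a law $Q\ge2\tilde Q(\cdot,1)$. There is a kernel that fixes $Y\times\{1\}$ pointwise and redistributes the remaining mass so that $\tilde Q$ becomes $Q\otimes U$. Following it by the flip from the proof of Proposition 2 gives
$$d(W'_x,Q\otimes U)\le d(W_x\otimes\delta_1,\tilde Q)\quad\text{for all }x .$$
This proves (B).

Every channel lies below an iterated 2-extension of a channel with one output. So $r(N_2)=0$ implies $r=0$. Otherwise we rescale $d$ to make $r$ a capacity, with mean measure $\bar\mu$. We claim that
$$d(P,Q)\ge\int D_\alpha(P\|Q)\,d\bar\mu.\tag{7}$$

First let $Q=U$ on $\mathbb Z_n$, and let $W$ consist of the translates of $P$. By symmetry the uniform prior and the centre $U$ are optimal at every order. Hence $d(P,U)\ge r(W)=\int D_\alpha(P\|U)\,d\bar\mu$.

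For general $Q$, divide $[0,1]$ into intervals of lengths $Q(y)$, allowing single points. Let $T_n$ send $y$ to a uniform point of its interval and report which of $n$ equal cells contains it. Then $T_nQ=U$, and
$$\liminf_nD_\alpha(T_nP\|U)\ge D_\alpha(P\|Q).$$
For $\alpha>0$ this is weak lower semicontinuity on $[0,1]$. For $\alpha=0$ it follows from $U(\operatorname{supp}T_nP)\le Q(\operatorname{supp}P)+2|Y|/n$. Data processing for $d$ and Fatou's lemma give (7).

Now take $W=E_{1/2}$. Let $Q^a$ give mass $1-a$ to the erasure and $a/2$ to each letter. By (7), symmetry and convexity,
$$\int C_\alpha(W)\,d\bar\mu=r(W)\ge\inf_{0\le a\le1}\int D_\alpha(W_x\|Q^a)\,d\bar\mu .$$
The infimum is attained, by Fatou's lemma. Also $C_\alpha(W)=\min_aD_\alpha(W_x\|Q^a)$. So one value of $a$ is a minimizer for $\bar\mu$-almost every order.

By (1), for $\alpha>0$ the only minimizer is $a=2^\rho/(1+2^\rho)$. This also holds at $\alpha=0$, where the divergence is $-\log(1-a/2)$. Different orders have different minimizers, so $\bar\mu$ is a point mass. ∎

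Rule (M) allows no randomization by the sender. We now determine which $C_\mu$ tolerate it. Following Shannon [18], $W$ *includes* $V$ if $V_{x'}=\sum_s\pi_sT_sW_{e_s(x')}$ for a probability vector $\pi$, kernels $T_s$ and maps $e_s$. Restrictions of a similar kind on the mixing measure arise for conditional entropies in [16].

For a function $\lambda(\alpha)$, call $\mu$ *$\lambda$-admissible* if one of the following holds, with the convention $1/(\pm\infty)=0$:

- $\mu$ is carried by $[0,1]$;
- $\mu$ is carried by $[0,1)\cup\{\gamma\}$ for one $\gamma\in(1,\infty]$, and $\int d\mu/\lambda\ge0$.

**Theorem 11:**

1. *$C_\mu(V)\le C_\mu(W)$ holds whenever the members of $V$ are mixtures of members of $W$, if and only if $\mu$ is admissible for $\lambda(\alpha)=1-1/\alpha$.*
2. *$C_\mu(V)\le C_\mu(W)$ holds whenever $W$ includes $V$, if and only if $\mu$ is admissible for $\lambda(\alpha)=\alpha-1$.*

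**Proof:** *Sufficiency.* Let $c>C_\mu(W)$. By Proposition 1.3 choose centres such that $d_\alpha(x)=D_\alpha(W_x\|Q_\alpha)$ satisfies $\int d_\alpha(x)\,d\mu\le c$ for all $x$. Each $x'$ determines a random input $x$, and
$$D_\alpha(V_{x'}\|Q'_\alpha)\le k_\alpha:=\mathsf M_{\lambda(\alpha)}\big(d_\alpha(x)\big).$$
In part 1 this holds with $Q'_\alpha=Q_\alpha$, by Minkowski's inequality and its reverse, with limits at $\alpha=0,1,\infty$. In part 2 it holds with $Q'_\alpha=\sum_s\pi_sT_sQ_\alpha$, by data processing from the pair $(s,y)$. It remains to show that $\int k_\alpha\,d\mu\le c$.

For $\alpha\le1$ we have $k_\alpha\le\mathbb E\,d_\alpha(x)$, which settles measures on $[0,1]$. Otherwise let $m=\mu\{\gamma\}>0$. If $\lambda(\gamma)=\infty$, admissibility forces $m=1$ and the claim is clear.

So let $\lambda(\gamma)<\infty$. Put $c'=c-\int_{[0,1)}k_\alpha\,d\mu$. On $\{\alpha<1:\lambda(\alpha)>-\infty\}$ define
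$$d\nu=\frac{\lambda(\gamma)}{m\,|\lambda(\alpha)|}\,d\mu .$$
By admissibility its total mass $|\nu|$ is at most 1. Where $\lambda=-\infty$ we have $k_\alpha\le d_\alpha(x)$ almost surely. Hence
$$\lambda(\gamma)\big(d_\gamma(x)-c'/m\big)\le\int\lambda(\alpha)\big(d_\alpha(x)-k_\alpha\big)\,d\nu .$$
By Jensen's inequality, the exponential of the right side is at most
$$1-|\nu|+\int e^{\lambda(\alpha)(d_\alpha(x)-k_\alpha)}\,d\nu ,$$
which has expectation 1. Thus $k_\gamma\le c'/m$, as required.

*Necessity.* For a continuous function $g$ on $[0,\infty]$ put
$$\Psi g=\begin{cases}\max(0,\,g-1/\lambda)&\alpha>1,\\0&\alpha=1,\\\min(0,\,g-1/\lambda)&\alpha<1.\end{cases}$$
We claim that
$$\int g\,d\mu<0\ \Longrightarrow\ \int\Psi g\,d\mu\le0.\tag{8}$$
Since $\Psi$ is continuous in the supremum norm, Proposition 3.2 lets us assume that $g(\alpha)=(C_\alpha(W_2)-C_\alpha(W_1))/k$, where $W_1,W_2$ are products of erasure channels and $k\in\mathbb N$. Let $b=\lceil e^{kn}\rceil$.

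In part 1, let $V_n$ take an input for each of $W_1^{\otimes n}$ and $W_2^{\otimes n}$. It uses the second channel with probability $1/b$ and the first otherwise, and it reports which was used. Its members are mixtures of members of $W_1^{\otimes n}\oplus W_2^{\otimes n}$. By (S),
$$C_\mu(V_n)-nC_\mu(W_1)\le\log2 .$$
The channel $V_n$ is linear, and Proposition 3.1 gives
$$\frac{C_\alpha(V_n)-nC_\alpha(W_1)}{kn}=\frac1{kn\rho}\log\Big(1-\frac1b+\frac{e^{\rho kng(\alpha)}}b\Big),$$
with the limiting values at $\alpha=0,1$. This converges boundedly to $\Psi g$, which proves (8).

In part 2, build $V_n$ in the same way from $W_1^{\otimes n}\otimes N_b$ and $W_2^{\otimes n}\otimes N_b\otimes N_b$. It is included in $(W_1^{\otimes n}\oplus W_2^{\otimes n})\otimes N_b$. Indeed, the sender uses the second summand exactly when a shared uniform letter equals the input of the last factor $N_b$, and that input then need not be sent. Subtract $\log b$ and repeat the computation. In the limit $g$ is replaced by $g+1$. Since $1/\rho-1=1/(\alpha-1)$, we obtain (8) again.

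Finally, suppose that the support of $\mu$ contains a point $\gamma>1$. Let $g_0=1/\lambda$ on $[0,1)\cup\{\gamma\}$ and $g_0=-\infty$ elsewhere. This function is upper semicontinuous, so it is a decreasing limit of continuous functions $g>g_0$. For each of them $\Psi g\ge0$, with strict inequality near $\gamma$. So $\int g\,d\mu\ge0$ by (8). Monotone convergence gives $\int g_0\,d\mu\ge0$, which is admissibility. ∎

## 5 Remarks on Compact Families

Call a family of probability measures on an arbitrary measurable space *bounded* if all its members are at most one finite measure. The relation $\le$, products and extensions make sense for bounded families. For two kinds of compact family, the approximation of the Shannon capacity in [13, Theorem 6] has an analogue that follows from the rules alone.

**Theorem 12:** *Let $F$ be a real function on all bounded families that satisfies (M), (P), (B) and $F(N_2)=\log2$. Let $\mathcal P=(P_\vartheta)_{\vartheta\in\Theta}$ be either*

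1. *a compact family on a finite set, or*
2. *a family with $\Theta$ compact metric and densities $f_\vartheta(y)>0$ that are continuous in $\vartheta$ and have an integrable supremum.*

*Then $F(\mathcal P)=\sup\{F(W):W\le\mathcal P,\ W\text{ finite}\}$.*

**Proof:** Fix $b\in\mathbb N$. We find a finite channel $W\le\mathcal P$, a kernel $T$, a map $x(\vartheta)$, a number $c\le1$ and a measure $\eta$ of mass $1/b$ such that
$$0\le r_\vartheta:=P_\vartheta-c\,TW_{x(\vartheta)}\le\eta\quad\text{for all }\vartheta.\tag{9}$$

In case 1, compactness gives a finite subfamily $W$ with $P_\vartheta\ge(1-\varepsilon)W_{x(\vartheta)}$. The remainder is at most $\varepsilon$ times counting measure. For small $\varepsilon$ this gives (9).

In case 2, take the envelope as dominating measure $\nu$, so that $f_\vartheta\le1$. The map $y\mapsto\log f_\cdot(y)$ is measurable into the Polish space $C(\Theta)$. So there is a compact subset of $C(\Theta)$ whose preimage $G$ has $\nu(G^c)\le\varepsilon$. Cut $G$ into finitely many cells on which this map varies by at most $\varepsilon$. By equicontinuity there are finitely many parameters $\vartheta_x$ such that each $\log f_\vartheta$ is within $\varepsilon$ of some $\log f_{\vartheta_x}$ on $G$.

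Let $W_x$ be the law of the cell under $P_{\vartheta_x}$, counting $G^c$ as a cell. Let $T$ send each non-null cell of $G$ to $\nu$ conditioned on it. Let it send $G^c$ to the density $\tau^{-1}\min_\vartheta f_\vartheta$, where $\tau>0$ is the normalizing constant. Put $c=(e^{2\varepsilon}+\varepsilon/\tau)^{-1}$. Then $r_\vartheta\ge0$. Its density is at most $1-ce^{-2\varepsilon}$ on $G$ and at most 1 on $G^c$. For small $\varepsilon$ this gives (9).

Now consider the channel with inputs $(\vartheta,i)$, $i\in\mathbb Z_b$, and independent outputs
$$y\sim W_{x(\vartheta)},\qquad u\text{ uniform on }\mathbb Z_b,\qquad Z\sim b\eta .$$
It lies below $W$. Extend it by one symbol. If $u=i$, append $*$ with probability $(dr_\vartheta/d\eta)(Z)$. In all other cases append $i$.

On seeing $*$ the receiver outputs $(Z,u)$. On seeing $i$ the receiver outputs a sample from $T(\cdot\mid y)$ together with $i$. By (9) the result is $\mathcal P\otimes N_b$. The proof of (2) applies to bounded families, and so
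$$F(\mathcal P)+\log b\le F(W)+\log(b+1).$$
Let $b\to\infty$. The reverse inequality is (M). ∎

Case 2 includes the Gaussian channel with bounded amplitude. If such an $F$ takes Shannon's values on $E_{1/3}$ and $E_{2/3}$, then by Corollary 8 it is the Shannon capacity on all families of both kinds.

We close with the binomial family $b_t=(t^2,\,2t(1-t),\,(1-t)^2)$, $0\le t\le1$, whose Shannon capacity is $\log\frac{17}8$ by [13]. It contains the orthogonal pair $b_0,b_1$, and $\sum_y\max_tb_t(y)=\frac52$. So every $F$ as in Theorem 12 values it at between $2$ and $\frac52$ orthogonal distributions.

For $Q=(\frac12,0,\frac12)$ we have $D_{1/2}(b_t\|Q)=\log2$ for all $t$. By Theorems 9 and 12, every such $F$ that is $k$-local on finite channels, for some $k$, therefore values the family at exactly two orthogonal distributions. No local capacity detects the surplus of $\frac18$ found by Krob and Scholl.
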